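# A sharp limit to improving the unified Max test for regression discontinuity designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified Max test for regression discontinuity designs combines $d$ balance tests with a density test, and uses their correlation only through its critical value. We determine how much any other test can gain from the correlation. We work in the Gaussian limit with a known, otherwise arbitrary, nonsingular covariate correlation matrix. A test is measured by how large the largest standardized jump must be to guarantee power $1-\beta$ at level $\alpha$. For fixed $\alpha+\beta<1$ and $d\to\infty$, the largest factor by which a test can improve on the Max test, over all such matrices, is
$$\{1+o(1)\}\,\frac{(\kappa\log d)^{1/4}}{\sqrt{z_{1-\alpha}+z_{1-\beta}}},\qquad \kappa=\max_{0<c<1}\frac{c^2}{-\log(1-c)}\approx0.407.$$
A nearly singular factor design attains this value. We also find the exact constant when the Max critical value is required to exceed a given fraction of the Bonferroni value. The same results hold for the unified equivalence test with a margin measured in standard errors.

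## 1 Introduction

A passed diagnostic test supports a regression discontinuity (RD) design only if the test would have detected a relevant violation. The usual diagnostics look for jumps in the density of the running variable (McCrary, 2008) and in the means of predetermined covariates (Lee, 2008). Fusejima, Ishihara and Sawada (2022; hereafter FIS) show that the estimates of these jumps are jointly asymptotically normal, with the density estimate independent of the others. They use this result to build joint tests, including a Max test and an equivalence test.

FIS observe that the Max test dominates the Bonferroni correction, because its critical value adapts to the correlation of the covariates. However, a test can use the correlation in many other ways. It can remove common factors, pool similar covariates, or combine several statistics. Their comparison leaves open how much these devices can achieve.

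In this study, we answer that question in the Gaussian limit. Call $\varepsilon$ a detection radius of a test if the test has the required power whenever some jump is at least $\varepsilon$ standard errors. For every correlation matrix, we show that no test reduces the radius of the Max test by more than a constant times $(\log d)^{1/4}$. We then identify the best constant as $d\to\infty$ and construct a design that attains it.

The lower bound faces two difficulties. First, we need hard alternatives for an arbitrary correlation matrix. The textbook choice, a jump in one random covariate, is easy to detect when the other covariates predict that covariate well. We instead use a shrunken version of the expected balance table under the null, given which entry is the most extreme. Second, the exact constant requires the power envelope against this prior, which a chi-squared bound does not give. We show that a mild reweighting makes the prior indistinguishable from a Gaussian prior. An entropy inequality then bounds the covariance of that Gaussian.

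This study contributes to the literature on minimax detection. In $k$ independent coordinates, Euclidean testing has radius of order $k^{1/4}$, whereas estimation has error of order $k^{1/2}$ (Baraud, 2002; Ingster and Suslina, 2003). Our example embeds this classical gap in a balance table. Max-type tests are rate optimal under eigenvalue conditions on the covariance (Cai, Liu and Xia, 2014). Chhor, Mukherjee and Sen (2022) find the sup-norm rate for diagonal covariances, and Kotekal and Gao (2021) find sparse Euclidean rates under equicorrelation.

For general families of signals, Arias-Castro et al. (2008), Addario-Berry et al. (2010) and Abdalla, Paouris and Vershynin (2026) bound the detection threshold through the geometry of the family. The result closest in spirit to ours is that of Jia and Polyanskiy (2025). They bound the advantage of testing over estimation, up to logarithms, for Euclidean loss and orthosymmetric convex parameter sets. Our bound concerns the sup norm, needs no symmetry or eigenvalue condition, and has the exact constant. To our knowledge, even the order $(\log d)^{1/4}$ is new.

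We also contribute a limit theorem. Under a regularity condition on second moments, the inner product of two independent copies of a bounded subgaussian vector is asymptotically normal. The coordinates may be dependent and the distribution discrete. Jiang, Lee and Vempala (2020) study the corresponding question for log-concave vectors.

Section 2 sets up the model and finds the radius of the Max test. Section 3 presents the sharp bound and the design that attains it. Section 4 treats equivalence tests and tests that use individual observations, and Section 5 concludes. All proofs are in Appendix A.

## 2 Detection radius of the current test

### 2.1 The Gaussian limit

Let $T$ collect the $d$ balance $t$-statistics of Calonico, Cattaneo and Titiunik (2014) and the density $t$-statistic of Cattaneo, Jansson and Ma (2020). Let $\theta$ collect the true jumps divided by their standard errors. We take the approximation in FIS (Theorems 3.1 and A.1) as our model:
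$$T\sim\mathcal N(\theta,V),\qquad \theta\in\mathbb R^{d+1},\qquad V=\begin{pmatrix}R&0\\0&1\end{pmatrix}.\tag{2.1}$$
Here $R$ is a known nonsingular correlation matrix. Every such $R$ can occur: take homoskedastic covariates with conditional correlation $R$ and a common bandwidth. The null hypothesis is $\theta=0$.

Throughout, $\alpha,\beta>0$ are fixed with $\alpha+\beta<1$. We write
$$z_p=\Phi^{-1}(p),\qquad z=z_{1-\alpha}+z_{1-\beta}>0.$$
The *radius* of a possibly randomized test $\varphi$ is
$$\inf\{\varepsilon>0:\ E_\theta\varphi\ge1-\beta\ \text{ whenever }\|\theta\|_\infty\ge\varepsilon\}.$$
Let $\rho^*(V)$ be the infimum of the radii of all tests with $E_0\varphi\le\alpha$. The tests may depend on $V$. Let
$$w(V)=E_0\|T\|_\infty .$$
We use the notation $\rho^*$ and $w$ for general nonsingular correlation matrices as well.

### 2.2 The Max test

Let $q(V)$ be the $(1-\alpha)$-quantile of $\|T\|_\infty$ under the null. The Max test rejects when $\|T\|_\infty>q(V)$. Denote its radius by $\rho_{\rm Max}(V)$.

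**Proposition 2.1.** *There is a constant $A_0$, depending only on $\alpha$ and $\beta$, such that every $V$ of the form (2.1) satisfies*
$$|q(V)-w(V)|\le A_0,\qquad |\rho_{\rm Max}(V)-w(V)|\le A_0 .$$

The lower bound on $\rho_{\rm Max}$ comes from the orthogonality found by FIS. A jump in the density alone must clear the common critical value with no help from the covariates.

## 3 Sharp bound on the gain from any other test

### 3.1 Main result

The Bonferroni critical value is $q_B=z_{1-\alpha/(2d+2)}\sim\sqrt{2\log d}$. For $0\le\omega<1$, let $\mathcal V_d(\omega)$ be the set of matrices of the form (2.1) with $q(V)\ge\omega q_B$. The choice $\omega=0$ imposes no restriction. Define
$$g(c)=\frac{-\log(1-c)}{c},\qquad \kappa(\omega)=\max\Big\{\frac{c}{g(c)}:\ 0<c<1,\ \omega^2g(c)\le1\Big\}.\tag{3.1}$$

**Theorem 3.1.** *In the model (2.1), for every $\omega\in[0,1)$,*
$$\lim_{d\to\infty}\ \frac1{(\log d)^{1/4}}\ \sup_{V\in\mathcal V_d(\omega)}\frac{\rho_{\rm Max}(V)}{\rho^*(V)}\ =\ \frac{\kappa(\omega)^{1/4}}{\sqrt z}.$$

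**Remark 1 (Relation to the Bonferroni correction).** The unconstrained maximum in (3.1) is attained at $c\approx0.715$. Hence $\kappa(\omega)\approx0.407$ for $\omega$ up to about $0.75$. Beyond that point $\kappa(\omega)$ decreases, and $\kappa(\omega)\sim2(1-\omega^2)$ as $\omega\to1$. In particular, if the Max and Bonferroni critical values are asymptotically equal, every test gains only $o\{(\log d)^{1/4}\}$.

**Remark 2 (Scope).** The theorem lets $d$ grow within the Gaussian model. It makes no claim about joint growth of $d$ and the sample size. It is also not a numerical approximation for small $d$. For $\alpha=0.05$ and $\beta=0.2$, the leading term is about $0.51(\log d)^{1/4}$, which is below the trivial value one until $d$ is in the millions. Proposition 3.1 below holds for every $d$.

### 3.2 Lower bound for all tests

The results of this subsection do not need the block structure in (2.1). Draw $T$ under the null, and let $J$ record the position and sign of its largest entry in absolute value. Our prior is
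$$\theta=\lambda\,E_0[T\mid J]\tag{3.2}$$
with $\lambda$ small. Its largest entry is close to $\lambda w(V)$. It is hard to detect because it is subgaussian and takes few values.

**Proposition 3.1.** *Let $\Delta=1-\alpha-\beta$. For every $m\ge1$ and every nonsingular $m\times m$ correlation matrix $V$,*
$$\rho^*(V)\ \ge\ \max\left\{z,\ \Big(\frac{\log(1+\Delta^2)}{\log 2m}\Big)^{1/4}\Big(w(V)-\sqrt{2/\Delta}\Big)\right\}.$$

Together with Proposition 2.1, this gives $\rho_{\rm Max}(V)\le A\{\log(2d+2)\}^{1/4}\rho^*(V)$ for all $d$ and all $V$ in (2.1), where $A$ depends only on $\alpha$ and $\beta$. The next result supplies the exact constant.

**Theorem 3.2.** *Let $\omega\in[0,1)$. Consider a sequence of nonsingular $m\times m$ correlation matrices $V$ with $m\to\infty$ and $\liminf w(V)/\sqrt{2\log m}\ge\omega$. Then*
$$\limsup\frac{w(V)}{(\log m)^{1/4}\rho^*(V)}\le\frac{\kappa(\omega)^{1/4}}{\sqrt z}.$$

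The proof modifies (3.2) so that the following limit theorem applies. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 3.3.** *Along a sequence $N\to\infty$, let $\xi$ be random vectors of arbitrary finite dimension, and put $C=E[\xi\xi']$. Suppose that*

*(a) $|\xi|^2\le N$ almost surely, and $C\preceq2I$;*

*(b) $E\,e^{\langle v,\xi\rangle}\le(\log N)\,e^{|v|^2/2}$ for all $v$;*

*(c) $\sup_h\|E[h(\xi)\xi\xi']-E[h(\xi)]\,C\|_F^2=o(N)$, where $h$ ranges over measurable complex functions with $|h|\le1$.*

*Then every limit law of $\langle\xi,\xi_1\rangle/\sqrt N$, where $\xi_1$ is an independent copy of $\xi$, is centered normal (possibly degenerate). Moreover, fix $a>0$, put $\lambda^2=a/\sqrt N$, and let $G$ be an independent standard normal vector. Then the total variation distance between the law of $\lambda\xi+G$ and $\mathcal N(0,I+\lambda^2C)$ tends to zero.*

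Condition (c) excludes mixtures of priors with substantially different covariances.

**Remark 3 (Origins of the method).** The second moment identity is standard (Ingster and Suslina, 2003), and Perry et al. (2018) combine it with subgaussian priors. Russo and Zou (2016) bound selection bias by the information in the selected index. Lemma A.1 is a version of the Gaussian rate-distortion bound (Cover and Thomas, 2006, Chapter 10). Lemma A.2 uses an energy increment, as in Frieze and Kannan (1999).

Theorem 3.3 is proved through a differential equation for the characteristic function (Tikhomirov, 1980). We show that the error term in this equation can be recovered from an observation that carries little information, and so must be small. This step was suggested by the argument of Katz and Trevisan (2000) for locally decodable codes and by the use of weak Gaussian observations in Eldan (2020).

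### 3.3 A design that attains the bound

Let the covariates load on $k$ independent standard normal factors through unit vectors $u_1,\dots,u_d\in\mathbb R^k$. Let $U$ be the $(d+1)\times(k+1)$ matrix with rows $(u_j',0)$ for $j\le d$ and last row $(0,\dots,0,1)$. For a small idiosyncratic variance $\gamma>0$, put
$$V=(1-\gamma)UU'+\gamma I.\tag{3.3}$$
This matrix has the form (2.1).

**Proposition 3.2.** *Fix $c,\delta\in(0,1)$ and let $k=\lfloor2(1-\delta)\log d/\{c\,g(c)\}\rfloor$. There are loadings and numbers $\gamma=\gamma_d>0$ such that, as $d\to\infty$, the matrix (3.3) satisfies*
$$w(V)\ge\{1-o(1)\}\sqrt{ck},\qquad \rho^*(V)\le\{1+o(1)\}\sqrt{z+2\delta}\,(2k)^{1/4}.$$

The better test regresses $T$ on $U$. It rejects when the fitted coefficients have a large sum of squares or when the residual is large.

## 4 Extension

### 4.1 Equivalence testing

FIS also propose an equivalence test, following Hartman (2021), whose null hypothesis is that some jump exceeds a margin. We measure the margin in standard errors and denote the level by $\beta$. Their procedure is then an intersection-union test (Berger, 1982), and it yields the upper confidence bound
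$$\hat\varepsilon_{\rm IU}=\|T\|_\infty+z_{1-\beta/2}$$
for $\|\theta\|_\infty$. Here we require both one-sided conditions in their Proposition 5.1. The printed statement joins them by "or", which does not control the level at $\theta=(\varepsilon,0,\dots,0)'$ for a large margin $\varepsilon$.

Call a possibly randomized statistic $\hat\varepsilon\in[0,\infty]$ *valid* if $P_\theta(\hat\varepsilon\ge\|\theta\|_\infty)\ge1-\beta$ for all $\theta$. Its *length* is its $(1-\alpha)$-quantile at $\theta=0$. This is the margin that it can certify, with probability $1-\alpha$, for a perfectly balanced design.

**Proposition 4.1.** *In the model (2.1), the infimum of the lengths of valid bounds is $\rho^*(V)$. Theorem 3.1 remains true when $\rho_{\rm Max}(V)$ is replaced by the length of $\hat\varepsilon_{\rm IU}$.*

### 4.2 Tests that use individual observations

One might hope to escape the lower bound by using the sample instead of the $t$-statistics. In a Gaussian design, the observations within the bandwidth do not allow this.

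Condition on the running variables, and keep the units with $|X_i|\le h$. Suppose that $Z_i=\mu(X_i)+e_i$ with independent $e_i\sim\mathcal N(0,R)$, where $\mu$ is a polynomial of degree at most $l$ on each side of zero. Assume that each side has at least $l+1$ distinct values of $X_i$. The local polynomial estimator of the jump $\tau$ with the uniform kernel has the form $\hat\tau=\sum_ia_iZ_i$. Each of its coordinates has standard error $|a|$.

**Proposition 4.2.** *In this finite-sample model, suppose that a test based on these units has level $\alpha$ at $\mu=0$ and power at least $1-\beta$ whenever $\|\tau\|_\infty\ge\varepsilon|a|$. Then $\varepsilon\ge\rho^*(R)$.*

Proposition 3.1 and Theorem 3.2 apply to $R$, and $w(V)\le w(R)+1$ in (2.1). Hence the upper bound on the gain in Theorem 3.1 also covers these tests, although they need to detect only covariate jumps.

## 5 Conclusion

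In the Gaussian limit, the unified Max test and the unified equivalence test are optimal up to a factor of order $(\log d)^{1/4}$, whatever the correlation of the covariates. This order and its constant are attained when the covariates are nearly linear combinations of a number of factors proportional to $\log d$. Thus better tests exist, but their advantage in guaranteed detection grows very slowly with the size of the balance table.

Two questions remain for future research. The first is the exact largest gain for the dozen or so covariates typical of applications. The second is how much of the gain survives when the correlation matrix must be estimated from a small number of observations near the cutoff.

## Appendix A Formal results

### A.1 Setup and notation

Throughout, $G$ is a standard normal vector. We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. Let $x$ and $\tilde x$ be independent random vectors, independent of $G$. If $L$ and $\tilde L$ are the densities of $x+G$ and $\tilde x+G$ with respect to $\mathcal N(0,I)$, Tonelli's theorem gives
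$$E[L(G)\tilde L(G)]=E\,e^{\langle x,\tilde x\rangle}.\tag{A.1}$$

For the lower bounds, write the $m\times m$ matrix $V$ as $UU'$ with $U$ invertible. The rows $u_1,\dots,u_m$ of $U$ are unit vectors. Put $u_{m+j}=-u_j$. Observing $T$ is equivalent to observing $U^{-1}T\sim\mathcal N(x,I)$ with $\theta=Ux$, and
$$\|\theta\|_\infty=\|x\|_V:=\max_{j\le2m}\langle u_j,x\rangle\le|x|.$$

Let $J$ be the almost surely unique maximizer of $\langle u_j,G\rangle$. Put $w=w(V)$ and
$$p_j=P(J=j)>0,\qquad y_j=E[G\mid J=j],\qquad w_j=E[\|G\|_V\mid J=j].$$
We have $w_j=\langle u_j,y_j\rangle$. The function $\|\cdot\|_V$ is 1-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|_V\le1$. Hence
$$\|y_j\|_V\ge w_j,\qquad E\,w_J=w,\qquad\operatorname{Var}(w_J)\le1.\tag{A.2}$$
We also have
$$E\,e^{\langle v,y_J\rangle}\le e^{|v|^2/2}\ \text{ for all }v,\qquad |y_j|^2\le2\log(1/p_j).\tag{A.3}$$
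The first inequality is Jensen's. The second follows from it by taking $v=y_j$ and keeping only the $j$th term.

Except in Theorem 3.3, where $N$ is arbitrary, we set
$$N=2\log(8m),\qquad\mathcal J=\{j:\ p_j\ge1/(8m),\ w_j\ge w-2\}.$$
By (A.2) and Chebyshev's inequality, $P(J\in\mathcal J)\ge1/2$. For $K\ge2$, let $\mathcal P_K$ be the set of probability vectors $\nu$ supported on $\mathcal J$ with $\nu_j\le Kp_j$ for all $j$. This set is compact and nonempty. Write $C_\nu=\sum_j\nu_jy_jy_j'$.

### A.2 Preliminary lemmas

Both lemmas concern a sequence of matrices with
$$m\to\infty,\qquad w\ge N^{1/8},\qquad\liminf w^2/N\ge\omega^2.\tag{A.4}$$

**Lemma A.1.** *Under (A.4), the following hold uniformly over $2\le K\le\log N$ and $\nu\in\mathcal P_K$.*

*(a) The eigenvalues of $C_\nu$ that exceed $2$ have sum at most $4K$.*

*(b) $\|C_\nu\|_F^2\le\{\kappa(\omega)+o(1)\}N$.*

**Lemma A.2.** *Under (A.4), there are random vectors $\xi$ that satisfy the assumptions of Theorem 3.3, such that $\|C\|_F^2\le\{\kappa(\omega)+o(1)\}N$ and $P(\|\xi\|_V\ge(1-\delta)w)\to1$ for every $\delta>0$.*

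### A.3 Proof of the results

**Proof of Lemma A.1.** Let $\Sigma_\nu=\sum_j\nu_jE[GG'\mid J=j]$, so that $C_\nu\preceq\Sigma_\nu$. The ratio $\nu_J/p_J$ has mean one and second moment at most $K$. For a symmetric matrix $A$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(A\Sigma_\nu)-\operatorname{tr}A=E\Big[\frac{\nu_J}{p_J}(G'AG-\operatorname{tr}A)\Big]\le\sqrt{2K}\,\|A\|_F.\tag{A.5}$$
Let $\Pi$ be the projection on the eigenvectors of $C_\nu$ with eigenvalues above $2$, and let $r$ be its rank. Then
$$2r\le\operatorname{tr}(\Pi C_\nu)\le r+\sqrt{2Kr}.$$
Thus $r\le2K$ and $\operatorname{tr}(\Pi C_\nu)\le4K$, which is (a).

For (b), take $A\succeq0$ and $j\in\mathcal J$, and put
$$f_j(x)=\langle y_j,x\rangle-\tfrac12(x-y_j)'A(x-y_j).$$
A Gaussian integration and Jensen's inequality give
$$e^{|y_j|^2/2}\det(I+A)^{-1/2}=E\,e^{f_j(G)}\ge p_j\exp E[f_j(G)\mid J=j].$$
With $D_j=\operatorname{Cov}(G\mid J=j)$, this reads
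$$|y_j|^2-\operatorname{tr}(AD_j)+\log\det(I+A)\le2\log(1/p_j)\le N.$$
Average over $\nu$, and use $\sum_j\nu_jD_j=\Sigma_\nu-C_\nu$ and (A.5). If $C_\nu$ has eigenvalues $c_i$, and $A$ has the same eigenvectors with eigenvalues $b_i\ge0$, we obtain
$$\sum_i\{c_i-b_i(1-c_i)+\log(1+b_i)\}\le N+\sqrt{2K}\Big(\sum_ib_i^2\Big)^{1/2}.\tag{A.6}$$

We next compare the summands with $c_i^2$. The function $g(c)=\sum_{n\ge0}c^n/(n+1)$ is convex and strictly increasing on $[0,1)$. Let $c_*$ attain the maximum in (3.1), and put
$$\mu_1=\frac1{g'(c_*)},\qquad\mu_2=\frac{g(c_*)}{g'(c_*)}-c_*.$$
Every $c\in(0,c_*)$ is feasible in (3.1), so the derivative of $c/g(c)$ at $c_*$ is nonnegative. It is zero unless $\omega^2g(c_*)=1$. Hence $\mu_2\ge0$, and in either case $\mu_1-\mu_2\omega^2=\kappa(\omega)$. The tangent line to $g$ at $c_*$ gives
$$c^2\le\mu_1\{-\log(1-c)\}-\mu_2c,\qquad0\le c<1.\tag{A.7}$$

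Fix $B$ with $\mu_1\log(1+B)\ge4+2\mu_2$. Choose
$$b_i=\begin{cases}c_i/(1-c_i),&c_i\le B/(1+B),\\ B,&B/(1+B)<c_i\le2,\\0,&c_i>2.\end{cases}$$
Then $b_i\le(1+B)c_i$. The $i$th summand in (A.6) equals $-\log(1-c_i)$ in the first case, is at least $\log(1+B)$ in the second, and is positive in the third. By (A.7) and the choice of $B$, the product of $\mu_1$ and this summand is at least $c_i^2+\mu_2c_i$ whenever $c_i\le2$.

By (A.2), $\operatorname{tr}C_\nu\ge(w-2)^2$ for large $m$. Writing $\Lambda^2=\sum_{c_i\le2}c_i^2$ and using (a), we find
$$\begin{aligned}\Lambda^2&\le\mu_1\{N+\sqrt{2K}(1+B)\Lambda\}-\mu_2\{(w-2)^2-4K\}\\&\le\{\kappa(\omega)+o(1)\}N+O(\sqrt{\log N})\,\Lambda.\end{aligned}$$
Hence $\Lambda^2\le\{\kappa(\omega)+o(1)\}N$. The remaining eigenvalues contribute at most $16K^2=o(N)$. ∎

**Proof of Lemma A.2.** Let $H(K)=\max_{\nu\in\mathcal P_K}\|C_\nu\|_F^2$, which is nondecreasing in $K$. Since $\kappa(\omega)<1$, Lemma A.1 gives $H(\log N)\le N$ for large $m$. Put $n_0=\lfloor\log_2\log N\rfloor-1$, which tends to infinity. By the pigeonhole principle, some $K\in\{2,4,\dots,2^{n_0}\}$ satisfies
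$$H(2K)-H(K)\le N/n_0 .$$

Let $\nu$ attain $H(K)$. If real numbers $h_j\in[-1,1]$ satisfy $\sum_j\nu_jh_j=0$, then both vectors $((1\pm h_j)\nu_j)_j$ lie in $\mathcal P_{2K}$. The parallelogram identity gives
$$\Big\|\sum_j\nu_jh_jy_jy_j'\Big\|_F^2\le H(2K)-H(K)\le N/n_0.\tag{A.8}$$

Let $y$ equal $y_j$ with probability $\nu_j$, and set $\xi=(I-\Pi)y$, with $\Pi$ as in the previous proof. Then $C\preceq2I$ and $\|C\|_F\le\|C_\nu\|_F$. The rest of assumption (a), and assumption (b), follow from (A.3) and $\nu_j\le Kp_j$.

For assumption (c), apply (A.8) to the real and imaginary parts of $\{h(\xi)-Eh(\xi)\}/2$. Projection does not increase the Frobenius norm, so the supremum in (c) is at most $8N/n_0=o(N)$.

Finally, $\|\xi\|_V\ge w-2-|\Pi y|$ and $E|\Pi y|^2\le4\log N=o(w^2)$. Markov's inequality gives the last claim. ∎

**Proof of Theorem 3.3.** Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $E_1$ denote expectation over $\xi_1$ alone. Put
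$$Q=\langle\xi,\xi_1\rangle/\sqrt N,\qquad\sigma^2=EQ^2=\|C\|_F^2/N\le2\operatorname{tr}(C)/N\le2.$$
Passing to subsequences, we may assume that $\sigma\to\sigma_0$.

*Step 1: exponential moments.* Fix $t\in\mathbb R$ and let $r=\lceil\log\log N\rceil$. Jensen's inequality and (b) give
$$(E\,e^{tQ})^r\le E\exp\frac{t\langle\xi,\xi_1+\dots+\xi_r\rangle}{\sqrt N}\le(\log N)\,E\exp\frac{t^2|\xi_1+\dots+\xi_r|^2}{2N}.$$
By Chebyshev's inequality, $|\langle\xi_i,\xi_j\rangle|\le N/r$ for all distinct $i,j\le r$, except with probability at most $2r^4/N$. On that event $|\xi_1+\dots+\xi_r|^2\le2rN$, and this quantity is always at most $r^2N$. Thus
$$(E\,e^{tQ})^r\le(\log N)\{e^{t^2r}+2r^4e^{t^2r^2/2}/N\}.$$
Since $r^2=o(\log N)$ and $(\log N)^{1/r}\le e$, we obtain
$$\limsup E\,e^{tQ}\le e^{1+t^2}\quad\text{for every }t\in\mathbb R.\tag{A.9}$$
In particular, $E|Q|^3=O(1)$.

*Step 2: an equation for the characteristic function.* Fix $t\in\mathbb R$. Define the following functions of $\xi$:
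$$f=E_1[e^{itQ}],\qquad F=E_1[\xi_1e^{itQ}],\qquad M=E_1[\xi_1\xi_1'e^{itQ}],\qquad S=F-\frac{itf\,C\xi}{\sqrt N}.$$
By (a), $|F|\le\sqrt2$, and therefore $|S|\le\sqrt2+2|t|$. By (c), $\|M-fC\|_F^2=o(N)$ uniformly in $\xi$.

Applying (c) with $h=f$ and taking the Frobenius inner product with $C$ gives
$$E[f\,\xi'C\xi]/N=\sigma^2Ef+o(1).$$
Hence $\phi(t)=E\,e^{itQ}=Ef$ satisfies
$$\phi'(t)=\frac{iE\langle\xi,F\rangle}{\sqrt N}=-t\sigma^2\phi(t)+\frac{iE\langle\xi,S\rangle}{\sqrt N}+o(1).\tag{A.10}$$
The next two steps show that $E\langle\xi,S\rangle=o(\sqrt N)$.

*Step 3: $S$ can be estimated from a weak observation.* Fix $s>0$. Let $Y=\sqrt s\,\xi+G$, with $G$ independent of everything else. Put $v_j=t\xi_j/\sqrt{sN}$, and define the following functions of $Y$:
$$\hat f=E_1\big[e^{i\langle v_1,Y\rangle+|v_1|^2/2}\big],\qquad\hat F=E_1\big[\xi_1e^{i\langle v_1,Y\rangle+|v_1|^2/2}\big],\qquad\hat S=\hat F-\frac{it\hat f\,CY}{\sqrt{sN}}.$$
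The exponential in these formulas equals $e^{itQ}\psi_1$, where $\psi_j=e^{i\langle v_j,G\rangle+|v_j|^2/2}$.

Let $\chi_j=\psi_j-1-i\langle v_j,G\rangle$ and $\eta=\langle v_1,v_2\rangle$. Integration over $G$ gives
$$E_G\big[(\psi_1-1)\overline{(\psi_2-1)}\big]=e^\eta-1,\qquad E_G[\chi_1\overline{\chi_2}]=e^\eta-1-\eta.$$
Here $|\eta|\le t^2/s$, and $\eta=t^2\langle\xi_1,\xi_2\rangle/(sN)$ has the law of $t^2Q/(s\sqrt N)$. Put $W=E_1[\xi_1e^{itQ}\chi_1]$. Expanding the squares with two independent copies $\xi_1,\xi_2$, and using Step 1, we get
$$E|\hat f-f|^2\le E|e^\eta-1|=O(N^{-1/2}),$$
$$E|W|^2\le E\big[|\langle\xi_1,\xi_2\rangle|\,(e^\eta-1-\eta)\big]=O(N^{-1/2}E|Q|^3)=O(N^{-1/2}).$$

Since $\hat F=F+itMG/\sqrt{sN}+W$, we have
$$\hat S-S=W+\frac{it\,(M-fC)G}{\sqrt{sN}}-\frac{it\,(\hat f-f)\,CY}{\sqrt{sN}}.$$
Moreover,
$$E|(M-fC)G|^2=E\|M-fC\|_F^2=o(N),\qquad E|CY|^2\le(4s+2)N.$$
The Cauchy–Schwarz inequality now gives $E|\hat S-S|\to0$.

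*Step 4: the weak observation carries little information.* Let $\pi$ be the law of $\xi$, let $\pi_Y$ be its conditional law given $Y$, and put $\bar\xi=E[\xi\mid Y]$. The variational inequality for the Kullback–Leibler divergence, applied to the function $\langle\bar\xi,\cdot\rangle$, and (b) give
$$|\bar\xi|^2\le\mathrm{KL}(\pi_Y\|\pi)+\log\log N+|\bar\xi|^2/2.$$
The expectation of this divergence is the mutual information of $\xi$ and $Y$. It is at most
$$E\,\mathrm{KL}\{\mathcal N(\sqrt s\,\xi,I)\,\|\,\mathcal N(0,I)\}\le sN/2.$$
Thus $E|\bar\xi|^2\le sN+2\log\log N$.

Because $\hat S$ is an integrable function of $Y$, we have $E\langle\xi-\bar\xi,\hat S\rangle=0$. Hence
$$\begin{aligned}|E\langle\xi,S\rangle|&\le|E\langle\xi-\bar\xi,S-\hat S\rangle|+|E\langle\bar\xi,S\rangle|\\&\le2\sqrt N\,E|S-\hat S|+(\sqrt2+2|t|)\sqrt{sN+2\log\log N}.\end{aligned}$$
The left side does not depend on $s$. Divide by $\sqrt N$, let $N\to\infty$, and then let $s\to0$. This proves $E\langle\xi,S\rangle=o(\sqrt N)$.

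By (A.10), $\phi'(t)+t\sigma^2\phi(t)\to0$ for every $t$. This expression is bounded in modulus by $\sqrt2+2|t|$. Multiplying it by $e^{\sigma^2t^2/2}$ and integrating from zero, dominated convergence gives $\phi(t)\to e^{-\sigma_0^2t^2/2}$. Therefore $Q$ converges in law to $\mathcal N(0,\sigma_0^2)$, which is the first claim.

*Step 5: likelihood ratios.* Let $L$ and $L_0$ be the densities of $\lambda\xi+G$ and $\mathcal N(0,I+\lambda^2C)$ with respect to $\mathcal N(0,I)$. By (A.1), for large $N$,
$$E\{L(G)-L_0(G)\}^2=E\,e^{aQ}-2E\exp\frac{a^2\xi'C\xi}{2N}+\det\Big(I-\frac{a^2C^2}{N}\Big)^{-1/2}.\tag{A.11}$$
The first term tends to $e^{a^2\sigma_0^2/2}$, because (A.9) gives uniform integrability. The last term has the same limit, because $C\preceq2I$.

For the middle term, apply (c) with $h$ equal to the sign of $\xi'C\xi/N-\sigma^2$. This gives $E|\xi'C\xi/N-\sigma^2|\to0$. Since $0\le\xi'C\xi/N\le2$, the middle expectation also tends to $e^{a^2\sigma_0^2/2}$. Hence (A.11) tends to zero, and so does the total variation distance. ∎

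**Proof of Proposition 2.1.** Since $\operatorname{Var}_0\|T\|_\infty\le1$, Chebyshev's inequality gives
$$-(1-\alpha)^{-1/2}\le q-w\le\alpha^{-1/2}.$$
If $|\theta_j|\ge q+|z_{1-\beta}|$ for some $j$, then $P_\theta(|T_j|>q)\ge1-\beta$. Hence $\rho_{\rm Max}\le q+|z_{1-\beta}|$.

Choose $A_1$ with $2\Phi(A_1)-1>\beta/(1-\alpha)$. If $q>A_1$, let $\theta=(0,\dots,0,q-A_1)'$. The density statistic is independent of the others, so the Max test accepts with probability at least $(1-\alpha)\{2\Phi(A_1)-1\}>\beta$. Hence $\rho_{\rm Max}\ge q-A_1$. This inequality is trivial if $q\le A_1$. ∎

**Proof of Proposition 3.1.** The vector $x=\varepsilon u_1$ has $\|x\|_V=|x|=\varepsilon$. By the Neyman–Pearson lemma, power $1-\beta$ at $x$ requires $\varepsilon\ge z$.

Next put $\lambda^4=\log(1+\Delta^2)/\log2m<1$, and let $L$ be the likelihood ratio for the prior $x=\lambda y_J$. By (A.1), (A.3) and concavity,
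$$E\,L(G)^2\le E\,e^{\lambda^4|y_J|^2/2}\le\sum_jp_j^{1-\lambda^4}\le(2m)^{\lambda^4}=1+\Delta^2.$$
The total variation distance from the null is therefore at most $\Delta/2$. Every level-$\alpha$ test has average power at most $\alpha+\Delta/2$.

By (A.2), the prior gives probability at least $1-\Delta/2$ to the set $\{\|x\|_V\ge\lambda(w-\sqrt{2/\Delta})\}$. A test with power $1-\beta$ throughout this set would have average power at least $(1-\beta)(1-\Delta/2)>\alpha+\Delta/2$. No such level-$\alpha$ test exists. ∎

**Proof of Theorem 3.2.** We may argue along subsequences. If $w<N^{1/8}$, then $w/\rho^*\le N^{1/8}/z=o\{(\log m)^{1/4}\}$. We may therefore assume (A.4). Take $\xi$ from Lemma A.2, and assume that $\|C\|_F^2/N\to\sigma_0^2\le\kappa(\omega)$. Fix
$$0<a<z\sqrt{2/\kappa(\omega)},\qquad\lambda^2=a/\sqrt N.$$

Consider testing $\mathcal N(0,I)$ against $\mathcal N(0,I+\lambda^2C)$. Let $c_i$ be the eigenvalues of $C$, and let $\zeta_i$ be the coordinates of the observation in its eigenbasis. The most powerful test rejects for large values of
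$$\sum_i\frac{\lambda^2c_i}{1+\lambda^2c_i}(\zeta_i^2-1).$$
We have $\max_i\lambda^2c_i\to0$ and $\sum_i\lambda^4c_i^2\to a^2\sigma_0^2$. If $\sigma_0>0$, Lyapunov's theorem shows that the statistic is asymptotically normal with variance $2a^2\sigma_0^2$ under both hypotheses. Its limiting means are $0$ and $a^2\sigma_0^2$. The largest power at level $\alpha$ therefore tends to
$$\Phi(a\sigma_0/\sqrt2-z_{1-\alpha})<1-\beta.\tag{A.12}$$
If $\sigma_0=0$, the same formula holds, because the likelihood ratio tends to one in $L^2$ by (A.1).

By Theorem 3.3, the left side of (A.12) also bounds the limiting average power of any sequence of level-$\alpha$ tests under the prior $x=\lambda\xi$. For every $\delta\in(0,1)$, this prior satisfies $\|x\|_V\ge(1-\delta)\lambda w$ with probability tending to one. Hence, for large $m$,
$$\rho^*(V)\ge(1-\delta)\sqrt a\,N^{-1/4}w.$$
Let $\delta\to0$ and $a\to z\sqrt{2/\kappa(\omega)}$, and use $N\sim2\log m$. ∎

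**Proof of Proposition 3.2.** Draw $u_1,\dots,u_d$ independently and uniformly from the unit sphere of $\mathbb R^k$. For a fixed unit vector $e$, the density of $\langle u_1,e\rangle$ is proportional to $(1-t^2)^{(k-3)/2}$. Thus
$$P(\langle u_1,e\rangle\ge\sqrt c)=(1-c)^{k/2+o(k)}=d^{-(1-\delta)+o(1)}.$$
Let $G$ be an independent standard normal vector in $\mathbb R^k$. Given $G$, we have $\max_j\langle u_j,G\rangle\ge\sqrt c\,|G|$ with a probability that does not depend on $G$ and tends to one. By averaging, we can fix loadings that span $\mathbb R^k$ and satisfy
$$E\max_j|\langle u_j,G\rangle|\ge\{1-o(1)\}\sqrt{ck}.$$

Let $U^+=(U'U)^{-1}U'$ and $P_U=UU^+$. Under (3.3),
$$U^+T\sim\mathcal N\big(U^+\theta,\ (1-\gamma)I+\gamma(U'U)^{-1}\big),\qquad E|(I-P_U)(T-\theta)|^2\le\gamma d.$$
Choose $\gamma=\gamma_d$ so small that $\gamma d\to0$ and the law of $U^+T$ is within $o(1)$ of $\mathcal N(U^+\theta,I)$ in total variation. This distance does not depend on $\theta$. Adding independent centered noise cannot decrease an expected norm, so $w(V)\ge\{1-o(1)\}\sqrt{ck}$.

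Consider the test that rejects when
$$|U^+T|^2>k+1+(z_{1-\alpha}+\delta)\sqrt{2(k+1)}\qquad\text{or}\qquad|(I-P_U)T|>1/2.$$
Its size tends to $1-\Phi(z_{1-\alpha}+\delta)<\alpha$. Suppose that
$$\|\theta\|_\infty\ge\varepsilon:=1+\sqrt{z+2\delta}\,\{2(k+1)\}^{1/4}.$$
If $|(I-P_U)\theta|\ge1$, the second criterion rejects with probability at least $1-4\gamma d$. Otherwise, since the rows of $U$ are unit vectors,
$$|U^+\theta|\ge\|P_U\theta\|_\infty\ge\varepsilon-1.$$
In this case $|U^+T|^2$ is within $o(1)$ in total variation of a noncentral $\chi^2_{k+1}$ variable with noncentrality at least $(z+2\delta)\sqrt{2(k+1)}$. By monotonicity in the noncentrality and the central limit theorem, the power is at least $\Phi(z_{1-\beta}+\delta)-o(1)$, uniformly in such $\theta$. Hence $\rho^*(V)\le\varepsilon$ for large $d$. ∎

**Proof of Theorem 3.1.** By Proposition 2.1 and $\rho^*\ge z$, the ratios $\rho_{\rm Max}/\rho^*$ and $w/\rho^*$ differ by at most $A_0/z$. Every sequence $V\in\mathcal V_d(\omega)$ satisfies $w(V)\ge\omega q_B-A_0$. Theorem 3.2, applied to a sequence that nearly attains the supremum, gives the upper bound.

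For the lower bound, take $c$ with $\omega^2g(c)<1$, and take $\delta>0$ so small that $\omega^2g(c)<1-\delta$. The design of Proposition 3.2 has
$$\liminf\frac{w(V)^2}{2\log d}\ge\frac{1-\delta}{g(c)}>\omega^2.$$
It therefore belongs to $\mathcal V_d(\omega)$ for large $d$. For this design,
$$\frac{w(V)}{\rho^*(V)}\ge\frac{1-o(1)}{\sqrt{z+2\delta}}\Big(\frac{c^2k}2\Big)^{1/4}=\frac{1-o(1)}{\sqrt{z+2\delta}}\Big\{(1-\delta)\frac c{g(c)}\log d\Big\}^{1/4}.$$
Let $\delta\to0$, and let $c$ increase to the maximizer in (3.1). ∎

**Proof of Proposition 4.1.** Suppose that $\hat\varepsilon$ is valid and that $\varepsilon$ exceeds its length. The test $1\{\hat\varepsilon\ge\varepsilon\}$ has level $\alpha$ and radius at most $\varepsilon$. Hence $\varepsilon\ge\rho^*(V)$.

Conversely, take $\varepsilon>\rho^*(V)$ and a level-$\alpha$ test with radius below $\varepsilon$. Report $\infty$ if it rejects and $\varepsilon$ otherwise. This bound is valid and has length $\varepsilon$.

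The length of $\hat\varepsilon_{\rm IU}$ is $q(V)+z_{1-\beta/2}$. By Proposition 2.1, it differs from $\rho_{\rm Max}(V)$ by a bounded amount. Since $\rho^*\ge z$, the second claim follows. ∎

**Proof of Proposition 4.2.** The least squares weights satisfy $a_i=p(X_i)$ for a function $p$ that is a polynomial of degree at most $l$ on each side of zero. For $\theta\in\mathbb R^d$, take $\mu=\theta p/|a|$. Since $\hat\tau$ is unbiased, the jump of $\mu$ is $\sum_ia_i\mu(X_i)=\theta|a|$.

The likelihood ratio against $\mu=0$ is $\exp(\theta'R^{-1}T_Z-\theta'R^{-1}\theta/2)$, where $T_Z=\hat\tau/|a|\sim\mathcal N(\theta,R)$. Hence, for any test $\varphi$, the test $E_0[\varphi\mid T_Z]$ has the same power function on this submodel. The claim follows from the definition of $\rho^*(R)$. ∎
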